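# Local Adaptation Yields the Ideal Free Distribution in Large Influencer's Games with Narrow Gaussian Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competitors who can relocate anywhere are expected to spread in proportion to the resource, a pattern called the ideal free distribution. Competitors who adapt locally need not do so. In the influencer's game of Lovett and Fu, they can cycle or settle in clusters with unequal payoffs. We prove that the ideal free distribution nevertheless emerges when the Gaussian reach $\sigma$ is small, the number $N$ of players is large, and the resource density is smooth and positive.

On a convex body of any dimension $L$, with $N\ge\sigma^{-2L-5}$, every local Nash equilibrium is within Wasserstein distance $O(\sigma)$ of the resource. On a torus, with $N\ge e^{L/\sigma^2}$, gradient learning from almost every initial profile matches the resource and is a Nash equilibrium up to relative error $O(\sigma^m)$. This holds for any fixed $m$, outside a long-run fraction $\sigma^m$ of the time, whether or not the trajectory converges. On a torus, with $N\ge\sigma^{-2L-5}$ and independent starts from a smooth positive density, the population follows a logarithmic diffusion equation on bounded time intervals with high probability.

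## 1 Introduction

Foragers, firms and candidates all divide a resource that is spread over a space of traits. The classical prediction is the ideal free distribution of Fretwell and Lucas [1]: payoffs equalize, so that under proportional sharing the density of competitors equals the density of the resource. Versions of it hold for Nash equilibria of large Hotelling games [2, 3] and position-optimization games [4]. These results use the freedom of a poorly paid player to jump to a better site. Cosner [5] proposed reaching the same distribution by movement up a fitness gradient, starting from a continuum equation with purely local competition. For finitely many players with overlapping influence, the analysis has concentrated on the profile in which all players coincide [6, 7].

Lovett and Fu [8] study what happens when this profile loses stability. Their simulations of the influencer's game show limit cycles and coexisting clustered equilibria. In one of these, four players share a resource peak while two players share an equal peak and earn twice as much. With a thousand players and a small reach, however, they observe that the population starts to resemble the resource. Their stability theorems concern the symmetric profile, and they leave the global dynamics open.

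Here we prove their observation for smooth positive landscapes, narrow Gaussian kernels and sufficiently many players. We describe the population at all local equilibria on a convex trait space (Theorem 1), and along almost all learning trajectories on a periodic one (Theorem 3). In the periodic case we also derive the equation that a randomly initialized population follows (Theorem 4). We know of no earlier result for this game that covers all local equilibria, or almost all trajectories, in the fragmented regime.

The closest mathematical work lies outside game theory. The likelihood of a Gaussian mixture can have bad local maxima [9], although it has none for overparameterized mixtures on the line with free weights [10]. Deterministic particle systems are known to approximate various diffusion equations [11–15]. We borrow two ideas. One is the entropy dissipation identity of Lions and Mas-Gallic [11]. The other is the relative entropy of the joint law of all particles [16], applied to deterministic kernel dynamics in [17, 18].

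Our setting adds two difficulties. The learning dynamics are not a gradient flow, and an arbitrary equilibrium or initial profile may contain empty regions and very large clusters. The main new tools are a regularity theory for local equilibria and a dissipation estimate that holds for arbitrary configurations of players.

## 2 Results

**The model.** The trait and strategy space $\mathbb D$ is either a convex body in $\mathbb R^L$ (compact, with nonempty interior) or the torus $\mathbb T^L=\mathbb R^L/\mathbb Z^L$. The resource is a probability density $B$ on $\mathbb D$ that is positive and $C^\infty$. In the convex case we require this on a neighborhood of $\mathbb D$.

Let $\phi_\sigma$ be the centered Gaussian density with covariance $\sigma^2I$, periodized on the torus. Player $i$ has a position $x_i\in\mathbb D$ and a strength $a_i>0$, with $\sum_i a_i=1$. The population, its influence, the shares and the payoffs are

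$$
\mu=\sum_i a_i\delta_{x_i},\qquad p=\phi_\sigma*\mu,\qquad G_i(b)=\frac{a_i\phi_\sigma(b-x_i)}{p(b)},\qquad u_i(\mathbf x)=\int_{\mathbb D}B\,G_i\,db .
$$

The symmetric case $a_i=1/N$ is the Gaussian game of [8] with a continuous resource. Unequal strengths are the valences of [7]. For the symmetric game, the adaptive dynamics are

$$
\dot x_i=N\,\nabla_{x_i}u_i(\mathbf x). \tag{1}
$$

The factor $N$ only fixes the unit of time.

A *local Nash equilibrium* is a profile in which each $x_i$ locally maximizes $u_i(\cdot,\mathbf x_{-i})$. More generally, an *$\varepsilon$-local equilibrium* satisfies

$$
\sigma|\nabla_{x_i}u_i|\le\varepsilon u_i,\qquad \sigma^2\nabla_{x_i}^2u_i\preceq\varepsilon u_i I\qquad\text{for every } i. \tag{2}
$$

**Local equilibria match the resource.** Let $\mathbb D$ be a convex body, let $\sigma$ be small, and let every strength be at most $\sigma^{2L+5}$. At every local Nash equilibrium, and at any fixed distance from the boundary,

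$$
p(b)=B(b)\,(1+O(\sigma)),\qquad u_i(y,\mathbf x_{-i})=a_i\,(1+O(\sigma))
$$

(Theorem 1). Thus a population in which nobody gains from a small move has already divided itself correctly among distant resource peaks. The theorem also covers $\sigma^{L+4}$-local equilibria, and we show that these always exist. For exponentially many symmetric players it covers every rest point of (1) that is not linearly unstable (Corollary 2).

**Learning from almost every initial profile.** On the torus we control trajectories without determining their attractors. Fix $m$, let $\sigma$ be small, and let $N\ge e^{L/\sigma^2}$. For almost every initial profile, $|\log(p/B)|\le\sigma^m$ everywhere, outside a long-run fraction $\sigma^m$ of the time (Theorem 3). At such times no relocation, however distant, raises a payoff by more than a fraction $O(\sigma^m)$. An exceptional set of initial profiles is unavoidable, because players who start together remain together.

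**The macroscopic law.** On the torus, suppose that $N\ge\sigma^{-2L-5}$ players start independently from a smooth positive density. With high probability, on any fixed time interval, $p$ stays uniformly within $O(\sigma)$ of the solution of

$$
\partial_t\rho=-\nabla\cdot\Big(\rho\,\nabla\frac B\rho\Big)=\nabla\cdot\Big(B\,\nabla\log\frac\rho B\Big) \tag{3}
$$

(Theorem 4). This is movement up the gradient of the fitness $B/\rho$, an equation of the type proposed in [5]. Its solution approaches $B$ exponentially fast, at a rate that involves neither $N$ nor $\sigma$.

## 3 Discussion

In the regimes above, fragmentation and resource matching have a common cause. A cluster that serves traits far outside its reach is unstable to splitting. Stability therefore forces neighboring territories to overlap, and the overlap transmits differences in payoff across the landscape. Individual positions may still depend on history, but the large-scale distribution does not.

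Positivity of the resource matters. Suppose that it occupies two convex bodies at positive distance. Divide the players between them in any fixed positive proportions, and place each group as in SI Section 2, Step 6. The groups interact only through terms of size $e^{-c/\sigma^2}$. The result is a $\sigma^{L+4}$-local equilibrium, whatever the resource shares of the two bodies.

Several questions remain. The exponent $2L+5$ is not optimized, although a bound $p\le C$ already requires $N\ge c\sigma^{-L}$. We prove the existence of approximate local equilibria only. Theorems 3 and 4 assume a periodic space, and we do not know whether Theorem 3 holds with polynomially many players.

## 4 Methods

**Payoff curvature and Fisher information.** Define the fitness $F=\phi_\sigma*(\mathbf 1_{\mathbb D}B/p)$, so that $u_i=a_iF(x_i)$. Derivatives of $F$ are taken with $p$ held fixed. For constant $B$ on the torus, integration by parts gives

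$$
\int\Delta F\,d\mu=\int B\,|\nabla\log p|^2\,db .
$$

When all shares are small, the left side is close to the average curvature of the players' own payoffs, which is nonpositive at a local equilibrium. It is also close to the divergence of (1) per player. That divergence cannot have a positive time average on a set of positive volume. The proofs extend this identity to varying $B$, localize it, and control the players whose shares are not small.

**Conventions.** Constants $c,C>0$ may depend on $\mathbb D,B,m$, and in Theorem 4 on $\rho_0,T$. They never depend on $\sigma$, $N$, the strengths or the profile. We always take $\sigma$ sufficiently small. The closed ball of radius $r$ about $y$ is $V_r(y)$.

In *microscopic units*, positions are divided by $\sigma$ and densities keep their values. Then, with $\phi=\phi_1$,

$$
\mu=\sigma^{-L}\sum_i a_i\delta_{x_i},\qquad p=\phi*\mu,\qquad G_i=\sigma^{-L}a_i\,\phi(\cdot-x_i)/p .
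$$

**A reference density.** Extend $B$ to $\mathbb R^L$, periodically in the torus case, so that $\log B$ is bounded in every $C^j$. For an integer $k$, Taylor's formula for the heat semigroup shows that, in the original units,

$$
\beta=\sum_{j=0}^{k}\frac1{j!}\Big(-\frac{\sigma^2\Delta}2\Big)^jB\qquad\text{satisfies}\qquad\phi_\sigma*\beta=B+O(\sigma^{2k})\ \text{ in every }C^j. \tag{4}
$$

Moreover, $\log\beta$ is bounded in every $C^j$. On the torus, $\int\beta=1$.

## Appendix A Formal Theorem Statements

Throughout, $B$ is smooth and positive as in Section 2, and $L\ge1$ is arbitrary.

**Theorem 1 (Local equilibria are ideal free).** *Let $\mathbb D$ be a convex body and $m\ge3$ an integer. There are $\sigma_0,C>0$ with the following property. Suppose $\sigma<\sigma_0$ and $\max_i a_i\le\sigma^{2L+5}$, and put*

$$
\omega(b)=\sigma+\big(1+\operatorname{dist}(b,\partial\mathbb D)/\sigma\big)^{-m}.
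$$

*Every $\sigma^{L+4}$-local equilibrium, and in particular every local Nash equilibrium, satisfies:*

1. *$|\log(p(b)/B(b))|\le C\omega(b)$ for all $b\in\mathbb D$;*
2. *$W_1(\mu,B)\le C\sigma$, where $W_1$ is the Wasserstein distance;*
3. *$|\log(u_i(y,\mathbf x_{-i})/a_i)|\le C\omega(y)$ for all $i$ and all $y\in\mathbb D$.*

*A $\sigma^{L+4}$-local equilibrium exists.*

**Corollary 2 (Stable rest points).** *Consider the symmetric game on a convex body. There is $C_*$ such that, for small $\sigma$ and $N\ge e^{C_*/\sigma^2}$, conclusions 1–3 hold at every rest point of (1) whose Jacobian has no eigenvalue with positive real part. For almost every initial profile, if the trajectory converges, they hold at its limit.*

**Theorem 3 (Almost every trajectory).** *Consider the symmetric game on $\mathbb T^L$, and fix an integer $m\ge1$. Let $\sigma$ be sufficiently small and $N\ge e^{L/\sigma^2}$. For Lebesgue-almost every initial profile, the solution of (1) satisfies*

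$$
\sup_b\Big|\log\frac{p_t(b)}{B(b)}\Big|\le\sigma^m,\qquad \sup_{i,y}\big|\log\big(Nu_i(y,\mathbf x_{-i}(t))\big)\big|\le\sigma^m
$$

*for all $t$ outside a set $\mathcal T$ with $\limsup_{T\to\infty}|\mathcal T\cap[0,T]|/T\le\sigma^m$.*

**Theorem 4 (Logarithmic diffusion).** *Let $\rho_0$ be a smooth positive probability density on $\mathbb T^L$. Equation (3) has a global smooth positive solution $\rho_t$, which converges to $B$ exponentially fast in $L^2$. Fix $T>0$. In the symmetric game, let $\sigma$ be sufficiently small, let $N\ge\sigma^{-2L-5}$, and draw the initial positions independently from $\rho_0$. With probability at least $1-e^{-1/\sigma}$, the solution of (1) satisfies*

$$
\sup_{0\le t\le T}\|p_t-\rho_t\|_\infty\le C\sigma .
$$

## Supplementary Information

### SI Section 1. Two estimates for Gaussian influence

We use microscopic units. Let $\mu\ne0$ be a locally finite positive measure on $\mathbb R^L$ that is compactly supported or periodic, and let $p=\phi*\mu$. Write $\mathbb P_b^\mu$ and $\mathbb E_b^\mu$ for probability and expectation under $\phi(x-b)\mu(dx)/p(b)$, and put $Y=x-b$. On a convex body, this law gives player $i$ probability $G_i(b)$. Completing the square gives

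$$
\Psi_b(q):=\log\mathbb E_b^\mu e^{q\cdot Y}=\frac{|q|^2}2+\log\frac{p(b+q)}{p(b)}. \tag{5}
$$

The function $\Psi_b$ is convex, $\Psi_b(0)=0$, and $\mathbb E_b^\mu Y=\nabla\log p(b)$.

Let $0<\theta\le1$, and let $\beta>0$ and $\chi$ be smooth functions with

$$
|\nabla^j\log\beta|+|\nabla^j\chi|\le C_j\theta^j\qquad(j\ge0). \tag{6}
$$

Define

$$
\bar p=\phi*\beta,\qquad s=\nabla\log(p/\bar p),\qquad \eta(b)=\|s\|_{L^2(V_4(b))}.
$$

In this section, constants depend only on $L$, the $C_j$, and the fixed parameters $A\ge1$, $k\in\mathbb N$ and $\delta\in(0,1)$.

**Lemma 5.** *If $\eta(b)\le A$, then $\mathbb E_b^\mu|Y|^k\le C$ and*

$$
|\mathbb E_b^\mu Y^\alpha-\mathbb E_b^\beta Y^\alpha|\le C\eta(b)^{1-\delta}\qquad(|\alpha|\le k).
$$

*In particular, $|s(b)|\le C\eta(b)^{1-\delta}$.*

*Proof.* By (5) and (6), $\|\nabla\Psi_b\|_{L^2(V_4(0))}\le C$. A convex function $\Psi$ satisfies $\sup_{V_2}|\nabla\Psi|\le C\|\Psi-z\|_{L^1(V_4)}$ for every constant $z$ [19, §6.3]. With Poincaré's inequality, this gives $|\Psi_b|\le C$ on $V_2(0)$.

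For $|q|\le1$ we have $|Y|^je^{q\cdot Y}\le C_j'\sum_{l,\pm}e^{(q\pm e_l)\cdot Y}$. Hence the moments of $Y$ are bounded, and so is every derivative of $\Psi_b$ on $V_1(0)$. The same holds for the function $\bar\Psi_b$ associated with $\beta$.

Since $s(b+q)=\nabla(\Psi_b-\bar\Psi_b)(q)$, the field $s$ is bounded in every Sobolev space $H^M(V_1(b))$. Take $l=k+L$ and $M\ge l/\delta$. Sobolev embedding and interpolation on $V_1(b)$ give

$$
\|s\|_{C^k}\le C\|s\|_{H^l}\le C\|s\|_{L^2}^{1-l/M}\|s\|_{H^M}^{l/M}\le C\eta(b)^{1-\delta}.
$$

The derivatives of $s$ at $b$ are the differences between the cumulants of the two laws. Moments are polynomials in these bounded cumulants, so the claim follows. ∎

Put $\mathcal L_\chi g=\beta^{-1}\nabla\cdot(\chi\beta\nabla g)$.

**Lemma 6.** *There is a vector field $h$ such that, for every smooth compactly supported $\lambda$,*

$$
\int\mathcal L_\chi(\phi*\lambda)\,d\mu=-\int p\,\nabla\lambda\cdot(\chi s+h)\,db. \tag{7}
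$$

*If all data are periodic, (7) holds with integrals over a period. Wherever $\eta(b)\le A$,*

$$
|h(b)|\le C\big(\theta^{1/2}\eta(b)+\theta^k\big), \tag{8}
$$

*and $|h(b)|\le C\theta^k$ if also $b\notin\operatorname{supp}\chi$. If $\chi\equiv1$, then (8) holds everywhere.*

*Proof.* Let $Z_b(x)=\chi(x)(x-b)-\nabla\chi(x)-\chi(x)\nabla\log\beta(x)$. Moving one derivative onto $\lambda$ gives

$$
\mathcal L_\chi(\phi*\lambda)(x)=-\int\phi(x-b)\,\nabla\lambda(b)\cdot Z_b(x)\,db .
$$

Also $\phi(x-b)\beta(x)Z_b(x)=-\nabla_x[\chi(x)\beta(x)\phi(x-b)]$, so $\mathbb E_b^\beta Z_b=0$. Since $s(b)=(\mathbb E_b^\mu-\mathbb E_b^\beta)Y$, identity (7) holds with

$$
h(b)=(\mathbb E_b^\mu-\mathbb E_b^\beta)\big[Z_b-\chi(b)Y\big].
$$

By (6) and Taylor's formula at $x=b$,

$$
Z_b-\chi(b)Y=P_b(Y)+O\big(\theta^k(1+|Y|)^{k+1}\big).
$$

Here $P_b$ is a polynomial of degree at most $k$ with coefficients $O(\theta)$, and $P_b=0$ when $b\notin\operatorname{supp}\chi$. Lemma 5 with $\delta=1/(2k)$ gives $|h|\le C\theta\eta^{1-\delta}+C\theta^k$, where the first term is absent off $\operatorname{supp}\chi$. Treating $\eta\ge\theta^k$ and $\eta<\theta^k$ separately gives (8).

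If $\chi\equiv1$, then $|h|\le2\sup|\nabla\log\beta|\le C\theta$. This gives (8) where $\eta>A$ as well. ∎

### SI Section 2. Proof of Theorem 1

We use microscopic units and set $\varepsilon=\sigma^{L+4}$ and $d(b)=\operatorname{dist}(b,\partial\mathbb D)$. Each player has $\mu$-mass at most $\sigma^{L+5}$. The diameter of $\mathbb D$ is of order $1/\sigma$. By convexity, for $y\in\mathbb D$ and $r\le\operatorname{diam}\mathbb D$,

$$
|V_r(y)\cap\mathbb D|\ge cr^L,\qquad |\{b\in\mathbb D:d(b)\le r\}|\le Cr\sigma^{1-L}. \tag{9}
$$

The first bound gives $\int_{\mathbb D}p\ge c\sigma^{-L}$, so $\max_{\mathbb D}p\ge c$.

**Step 1. The equilibrium conditions.** Write $z=b-x_i$ and $\pi_i(b)=B(b)\phi(z)/p(b)$. Differentiation gives

$$
\frac{\nabla_{x_i}u_i}{a_i}=\int_{\mathbb D}\pi_i(1-G_i)z,\qquad
\frac{\nabla^2_{x_i}u_i}{a_i}=\int_{\mathbb D}\pi_i(1-G_i)\big[(1-2G_i)zz^\top-I\big]. \tag{10}
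$$

The gradient is a positive multiple of the vector from $x_i$ to a barycenter in the interior of $\mathbb D$. At a local Nash equilibrium, $x_i$ must equal this barycenter. Hence (2) holds there with zero right-hand sides.

Replacing $G_i$ by $0$ in (10) gives $\nabla F(x_i)$ and $\nabla^2F(x_i)$. Therefore (2) implies

$$
\max\{|\nabla F(x_i)|,\ \Delta F(x_i)\}\le L\varepsilon F(x_i)+3\int_{\mathbb D}\pi_iG_i(1+|z|^2). \tag{11}
$$

Steps 2–5 use only (11).

**Step 2. Well-served traits are served from nearby.** Let

$$
U=\{b\in\mathbb D:p(b)\ge\sigma\}.
$$

Call player $i$ *small* if $G_i\le1/6$ throughout $\mathbb D$, and *large* otherwise.

If $x_i$ and $x_j$ lie in a cube of side $\sigma$, then $\phi(b-x_j)\ge c\phi(b-x_i)$ on $\mathbb D$, because $\operatorname{diam}\mathbb D\le C/\sigma$. If such a cube contains a large player, its total mass is therefore at most $C\sigma^{L+5}$. So the large players have mass at most $C\sigma^5$ in each unit cube. Their total share at any $b\in U$ is at most $C\sigma^4$.

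For a small player, (11) and the identity $\Delta F(x_i)=\int\pi_i(|z|^2-L)$ give $\int\pi_i|z|^2\le(2L+2)\int\pi_i$. By Markov's inequality, at least half of $\int\pi_i$ comes from $|z|\le r_0:=2\sqrt{L+1}$. Since $\pi_i$ is proportional to $BG_i$,

$$
\int_{\mathbb D}G_i|b-x_i|^2\le C\int_{\mathbb D\cap V_{r_0}(x_i)}G_i .
$$

Summing and using $\sum_iG_i=1$, we obtain, for $r\ge1$ and all $y$,

$$
\sum_{i\text{ small},\ x_i\in V_{3r}(y)}\ \int_{\mathbb D}G_i|b-x_i|^2\le Cr^L. \tag{12}
$$

Let $\kappa(b)$ be the least radius with $\mathbb P_b^\mu(|Y|\le\kappa(b))\ge1/2$, and set $r=\frac12\sup_U\kappa\le\operatorname{diam}\mathbb D$. We claim that $r\le C$.

Suppose $r$ is large, and choose $y\in U$ with $\kappa(y)>r$. Cover the unit sphere by finitely many sets of angular diameter at most $\pi/3$. This yields a set $S$ of players outside $V_r(y)$, with total share at least $c$ at $y$, whose directions from $y$ lie in one of these sets. If $v$ is the direction of one of them, then $v\cdot(x-y)\ge|x-y|/2$ on $S$. By convexity, $y+rv/16\in\mathbb D$. So by (9), the set

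$$
W=\mathbb D\cap V_{r/128}(y+rv/16)
$$

has volume at least $cr^L$.

Let $b=y+q\in W$. Then $|q|\le9r/128$, and

$$
q\cdot(x-y)\ge\frac{12r^2}{512}\ \text{ on }S,\qquad q\cdot(x-y)\le\frac{9r^2}{512}\ \text{ on }V_{r/4}(y).
$$

The shares at $b$ are obtained from the shares at $y$ by multiplying by $e^{q\cdot(x-y)}$ and normalizing. The players in $V_{r/4}(y)$ thus have total share at most $Ce^{-3r^2/512}$ at $b$. Moreover, (5) gives

$$
p(b)/p(y)\ge c\,e^{12r^2/512-|q|^2/2}\ge1 .
$$

Hence $b\in U$ and $\kappa(b)\le2r$.

It follows that at every $b\in W$, a share of at least $1/4$ goes to small players in $V_{3r}(y)$ who are at distance at least $r/8$ from $b$. Now (12) gives $cr^{L+2}\le Cr^L$, which proves the claim.

By (5), the claim implies $p(b+q)\ge c\,p(b)$ for $b\in U$ and $|q|\le1$. Chaining along segments gives a constant $\Lambda$ with

$$
\Big|\log\frac{\max\{p(b),\sigma\}}{\max\{p(b'),\sigma\}}\Big|\le\Lambda(1+|b-b'|)\qquad(b,b'\in\mathbb D). \tag{13}
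$$

We record two consequences. First, if $V_1(b)\subset U$, then $|\Psi_b|\le C$ on $V_1(0)$, so $|\nabla\log p(b)|\le C$ by convexity.

Second, fix $R_0\ge4$ with $R_0^2/2-\Lambda(1+R_0)\ge R_0$, and suppose $V_{R_0}(x)\subset U$. Then $\Psi_x\ge-C$ on $V_{R_0}(0)$, and $\Psi_x(q)\ge|q|$ when $|q|=R_0$. Convexity extends the latter inequality to $|q|\ge R_0$. Thus

$$
\frac{\phi(b-x)}{p(b)}\le\frac{Ce^{-|b-x|}}{p(x)}\qquad\text{for all } b. \tag{14}
$$

**Step 3. An interior gradient estimate.** Let $w=\log(p/B)$. We prove that

$$
V_\ell(y)\subset U,\ \ \ell\ge1\qquad\Longrightarrow\qquad|\nabla w(y)|\le C(\ell^{-m-1}+\sigma^2). \tag{15}
$$

By Step 2 we may assume that $\ell$ exceeds any given constant. Since $m\ge3$, we may also assume $\ell\le\sigma^{-1/2}$.

Take $k=L+3(m+1)$ and take $\beta$ from (4), so that $\nabla w=s+O(\sigma^k)$. In this step balls are centered at $y$, and $E(R)=\int_{V_R}|s|^2$.

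Let $R_0\le R\le\ell/6$. Choose smooth cutoffs $\chi,\zeta$ at scale $R$, with values in $[0,1]$, such that

$$
\chi=1\text{ on }V_R,\qquad\operatorname{supp}\chi\subset V_{2R},\qquad\zeta=1\text{ on }V_{3R},\qquad\operatorname{supp}\zeta\subset V_{4R}.
$$

Condition (6) holds with $\theta=1/R$. By Step 2, $s$ is bounded on $V_{5R}$, so $\eta$ is bounded on $V_{4R}$. We apply (7) to $\lambda=\zeta B/p$.

Consider first the left side of (7). For $x_i\in V_{2R}$, estimate (14) gives $G_i\le C\sigma^{L+5}/p(x_i)\le C\varepsilon$. It then bounds the right side of (11) by $C\varepsilon/p(x_i)$. It also bounds the first two derivatives of $F-\phi*\lambda$ at $x_i$ by $Ce^{-R/2}/p(x_i)$.

On any unit cube $Q$ we have $p\ge c\mu(Q)$, so $\int_{V_{2R}}p^{-1}d\mu\le CR^L$. Since $\chi\ge0$, these bounds give

$$
\int\mathcal L_\chi(\phi*\lambda)\,d\mu\le CR^L(\varepsilon+e^{-R/2})\le C(\sigma^{9/2}+R^{L-k}).
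$$

The right side of (7) equals $\int B(\zeta\nabla w-\nabla\zeta)\cdot(\chi s+h)$. On the support of $\nabla\zeta$ we have $\chi=0$ and $|h|\le CR^{-k}$. By Fubini's theorem, $\int_{V_{4R}}\eta^2\le CE(5R)$. So (8) shows that the right side is at least

$$
cE(R)-CR^{-1/2}E(5R)-CR^{L-k}.
$$

Combining the two sides,

$$
E(R)\le CR^{-1/2}E(5R)+C(R^{L-k}+\sigma^{9/2}).
$$

Apply this at $R=5^{-j}\ell/6$ for $j=0,\dots,2k-1$, starting from $E(5\ell/6)\le C\ell^L$. The result is

$$
\eta(y)^2\le C(\ell^{L-k}+\sigma^{9/2}).
$$

Lemma 5 with $\delta=1/9$ now gives (15).

**Step 4. Every trait is well served.** We first show that $p(b)\ge\sigma^{1/2}$ implies $V_{d(b)}(b)\subset U$ for $b\in\mathbb D$. Otherwise, let $b'$ be a nearest point to $b$ with $p(b')=\sigma$, so that $V_{|b-b'|}(b)\subset U$. The point of $[b',b]$ at distance $t$ from $b'$ is the center of a ball of radius $t$ in $U$. Integrate (15) over $1\le t\le|b-b'|\le C/\sigma$, and use (13) for $t\le1$. This gives $|w(b)-w(b')|\le C$, which contradicts $p(b)/p(b')\ge\sigma^{-1/2}$.

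Fix $o\in\mathbb D$ with $d(o)\ge c/\sigma$, and let $y\in\mathbb D$. The function $d$ is concave on $\mathbb D$. Hence the point $b_t\in[y,o]$ at distance $t$ from $y$ satisfies $d(b_t)\ge c(d(y)+t)$. By (13) and (15), the oscillation of $w$ is at most $C$ on every subsegment of $[y,o]$ on which $p\ge\sigma^{1/2}$.

Start from a point $y$ with $p(y)\ge c$. By continuity, $p$ cannot fall to $\sigma^{1/2}$ on $[y,o]$, so $p(o)\ge c$. Starting from $o$ then gives $p\ge c$ and $|w-w(o)|\le C$ on all of $\mathbb D$. Since $\int p=\sigma^{-L}$,

$$
c\le p\le C\quad\text{on }\mathbb D. \tag{16}
$$

Thus $U=\mathbb D$. In microscopic units, $\omega=\sigma+(1+d)^{-m}$. Integrating (15) along $[y,o]$ when $d(y)$ is large, and using (16) otherwise, gives

$$
|w(y)-w(o)|\le C\omega(y). \tag{17}
$$

**Step 5. The three conclusions.** By (9) and (17),

$$
\sigma^L\int_{\mathbb D}p=e^{w(o)}(1+O(\sigma)).
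$$

By the Gaussian tail bound, (9) and (16),

$$
\int_{\mathbb R^L\setminus\mathbb D}p\le C\int e^{-d}\,d\mu\le C\int_{\mathbb D}e^{-d}p\le C\sigma^{1-L}.
$$

Hence $w(o)=O(\sigma)$, and conclusion 1 follows.

In the original units, these estimates give $\|p-B\mathbf 1_{\mathbb D}\|_1\le C\sigma$. After subtracting a constant, a 1-Lipschitz function on $\mathbb D$ extends to a 1-Lipschitz function $g$ on $\mathbb R^L$ with $|g|\le C$. Since $|\int g\,d\mu-\int gp|\le C\sigma$, Kantorovich duality gives conclusion 2.

Return to microscopic units. By (9) and (16), $c\le F\le C$ on $\mathbb D$. Split the integral

$$
F(y)-1=\int\phi(b-y)\big(\mathbf 1_{\mathbb D}B/p-1\big)\,db
$$

at $|b-y|=d(y)/2$. Conclusion 1 and the Gaussian tail bound give $|F(y)-1|\le C\omega(y)$. A relocation changes $p$ by at most $\sigma^{L+5}$, so

$$
u_i(y,\mathbf x_{-i})=a_iF(y)\big(1+O(\sigma^{L+5})\big).
$$

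This proves conclusion 3.

**Step 6. Existence.** Let $\mathbf x$ maximize $\Phi=\sigma^L\int_{\mathbb D}B\log p$ over the compact set $\mathbb D^N$. We have

$$
\frac{\nabla_{x_i}\Phi}{a_i}=\int_{\mathbb D}\pi_iz,\qquad\frac{\nabla_{x_i}^2\Phi}{a_i}=\int_{\mathbb D}\pi_i\big[(1-G_i)zz^\top-I\big].
$$

As in Step 1, each $x_i$ is interior. So the first expression vanishes and the second is negative semidefinite. This implies (11), and therefore (16).

Consequently $G_i\le C\sigma^{L+5}$, and the two expressions differ from those in (10) by $O(\sigma^{L+5})$. Since $u_i\ge ca_i$, the profile satisfies (2) with $\varepsilon=\sigma^{L+4}$. ∎

### SI Section 3. Proof of Corollary 2

From now on we use the original units. At every profile in $\mathbb D^N$,

$$
e^{-C/\sigma^2}\le NG_i\le e^{C/\sigma^2}\quad\text{on }\mathbb D .
$$

The Jacobian $J$ of (1) has symmetric diagonal blocks $N\nabla_{x_i}^2u_i$. Its other blocks are

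$$
J_{ij}=-N\sigma^{-4}\int_{\mathbb D}B\,G_iG_j(1-2G_i)(b-x_i)(b-x_j)^\top .
$$

Thus $|J_{ij}-J_{ji}^\top|\le e^{C/\sigma^2}N^{-2}$. The antisymmetric part $J_a$ of $J$ therefore has Frobenius norm at most $e^{C/\sigma^2}/N$.

In a complex Schur basis, write $J=J_0+J_1$, with $J_0$ diagonal and $J_1$ strictly upper triangular. Then

$$
\tfrac12\|J_1+J_1^*\|_F=\tfrac12\|J_1-J_1^*\|_F\le\|J_a\|_F .
$$

If no eigenvalue has positive real part, it follows that $(J+J^\top)/2\preceq\|J_a\|_FI$. In particular, $N\nabla_{x_i}^2u_i\preceq e^{C/\sigma^2}N^{-1}I$, while $Nu_i\ge e^{-C/\sigma^2}$. For large $C_*$, the rest point satisfies (2) with $\varepsilon=\sigma^{L+4}$, and Theorem 1 applies.

For a smooth diffeomorphism, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set [20]. The field (1) is smooth with linear growth on $\mathbb R^{NL}$, and by (10) it leaves $\mathbb D^N$ forward invariant. Applying the cited result to its time-one map proves the last assertion. ∎

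### SI Section 4. Entropy along a trajectory

Consider the symmetric game on $\mathbb T^L$, and fix an integer $k\ge2$. Let $\beta_t$ be a smooth family of probability densities, with $\log\beta_t$ bounded in every spatial $C^j$ uniformly in $t$ and $\sigma$. Put $\bar p=\phi_\sigma*\beta$, and assume

$$
\big|\partial_t\beta+\nabla\cdot\big(\beta\,\nabla\phi_\sigma*(B/\bar p)\big)\big|\le C\sigma^k. \tag{18}
$$

Draw $\mathbf x(0)$ from $\beta_0^{\otimes N}$. The flow of (1) consists of diffeomorphisms, so $\mathbf x(t)$ has a smooth positive density $P_t$. Define

$$
H(t)=\frac1N\log\frac{P_t(\mathbf x(t))}{\prod_i\beta_t(x_i(t))},\qquad \mathcal I=\int\Big|\nabla\log\frac p{\bar p}\Big|^2,\qquad K=\|p-\bar p\|_2^2 .
$$

Then $H(0)=0$, and for every measurable $g\ge0$,

$$
\mathbb E\big[e^{-NH(t)}g(\mathbf x(t))\big]=\int g\,d\beta_t^{\otimes N}. \tag{19}
$$

**Lemma 7.** *Along every trajectory,*

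$$
H'\le-c\,\mathcal I+C\|\nabla(B/\bar p)\|_\infty^2K+C\sigma^k+\frac{C}{N\sigma^{L+2}(\min p)^2}. \tag{20}
$$

*Proof.* Write $v_i=N\nabla_{x_i}u_i$ and $f=\phi_\sigma(x_i-b)$, so that $G_i=f/(Np)$. With derivatives of $f$ taken in $x_i$,

$$
v_i=\int\frac Bp(1-G_i)\nabla f,\qquad\nabla_{x_i}\!\cdot v_i=\int\frac Bp(1-G_i)\Big(\Delta f-\frac{2|\nabla f|^2}{Np}\Big).
$$

We have $\int(f|\nabla f|+f|\Delta f|+|\nabla f|^2)\le C\sigma^{-L-2}$. Hence these quantities differ from $\nabla F(x_i)$ and $\Delta F(x_i)$ by at most the last term of (20).

Liouville's formula gives $\frac d{dt}\log P_t(\mathbf x(t))=-\sum_i\nabla_{x_i}\cdot v_i$. Up to the same error, therefore,

$$
H'=-\int(\mathcal L_1F+\partial_t\beta/\beta)\,d\mu .
$$

By (18), this is $-\int\mathcal L_1(\phi_\sigma*\lambda)\,d\mu+O(\sigma^k)$, where $\lambda=B/p-B/\bar p$. With $s=\nabla\log(p/\bar p)$,

$$
-p\nabla\lambda=Bs+(p-\bar p)\nabla(B/\bar p).
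$$

Apply Lemma 6 to the periodic lifts in microscopic units, with $\chi\equiv1$ and $\theta=\sigma$. Converting back to the original units gives

$$
\int\mathcal L_1(\phi_\sigma*\lambda)\,d\mu=\int\big(Bs+(p-\bar p)\nabla(B/\bar p)\big)\cdot(s+h),
$$

where $\|h\|_2^2\le C\sigma\mathcal I+C\sigma^{2k-2}$ by (8) and Fubini's theorem. Young's inequality and $B\ge c$ give (20). ∎

### SI Section 5. Proof of Theorem 3

Take $k=2L+8m+16$, and let $\beta_t=\beta$ be the density in (4). Then (18) holds, $\nabla(B/\bar p)=O(\sigma^{2k})$, and $K\le C\sigma^{-L}$. Every profile satisfies $p\ge\min\phi_\sigma\ge e^{-L/(8\sigma^2)}$. Since $N\ge e^{L/\sigma^2}$, Lemma 7 gives

$$
c\int_0^T\mathcal I\,dt\le-H(T)+C\sigma^kT .
$$

By (19), $\mathbb P(H(T)\le-\sqrt T)\le e^{-N\sqrt T}$. The Borel–Cantelli lemma at integer times shows that, almost surely,

$$
\limsup_{T\to\infty}\frac1T\int_0^T\mathcal I\,dt\le C\sigma^k .
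$$

The law $\beta^{\otimes N}$ has the same null sets as Lebesgue measure. So, for almost every initial profile, the set $\mathcal T=\{t:\mathcal I(t)>\sigma^{k/2}\}$ has upper density at most $C\sigma^{k/2}\le\sigma^m$.

Let $t\notin\mathcal T$. The microscopic quantity $\eta$ satisfies $\eta^2\le\sigma^{2-L}\mathcal I\le\sigma^{4m+10}$ everywhere. Lemma 5 with $\delta=1/2$ gives

$$
\|\nabla\log(p/\bar p)\|_\infty\le C\sigma^{m+1}.
$$

Both $p$ and $\bar p$ integrate to one, so $\log(p/\bar p)$ vanishes somewhere. Together with (4), this gives $\|\log(p/B)\|_\infty\le C\sigma^{m+1}$.

Finally, $Nu_i(y,\mathbf x_{-i})=\int\phi_\sigma(y-b)B/p'$, where the influence $p'$ after the relocation satisfies $|p'-p|\le C/(N\sigma^L)$. Both bounds of the theorem follow for small $\sigma$. ∎

### SI Section 6. Proof of Theorem 4

**The equation.** The ratio $r=\rho/B$ solves $B\,\partial_tr=\nabla\cdot(Br^{-1}\nabla r)$. The maximum principle keeps $r$ between its initial extremes. The equation is therefore uniformly parabolic, and it has a unique global smooth solution by classical quasilinear theory [21, Ch. V]. Since $\int Br=1$, Poincaré's inequality gives

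$$
\frac d{dt}\int B(r-1)^2=-2\int\frac Br|\nabla r|^2\le-c\int B(r-1)^2 .
$$

This proves exponential convergence in $L^2$.

**A reference solution.** Take $k=L+3$ and set $\beta_t=\rho_t+\sum_{j=1}^k\sigma^{2j}\rho_t^{(j)}$ on $[0,T]$. Expand both convolutions in (18) in powers of $\sigma^2$. The term of order zero vanishes by (3). The term of order $\sigma^{2j}$ vanishes if

$$
\partial_t\rho^{(j)}=\nabla\cdot\big(B\nabla(\rho^{(j)}/\rho)\big)+\nabla\cdot X_j,
$$

where $X_j$ is a smooth field determined by $B,\rho,\rho^{(1)},\dots,\rho^{(j-1)}$.

Solve these linear parabolic equations successively with zero initial data. The solutions are smooth, are independent of $\sigma$, and have integral zero. Thus $\beta_t$ meets the assumptions of SI Section 4, with $\beta_0=\rho_0$ and $\bar p=\rho+O(\sigma^2)$.

**Concentration.** We use Talagrand's inequality in the following form [22]. Let $Z$ be the supremum of the centered empirical means of $N$ independent, identically distributed samples, over a countable class of functions bounded by $M$ and with variance at most $v$. Then, for $x>0$,

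$$
\mathbb P\big(Z\ge2\mathbb EZ+C\sqrt{vx/N}+CMx/N\big)\le e^{-x}.
$$

Under $\beta_t^{\otimes N}$, the variable $\sqrt K$ is such a supremum. The functions are $\phi_\sigma*g$, for $g$ in a countable dense subset of the unit ball of $L^2$. Here $v\le C$, $M\le C\sigma^{-L/2}$ and $\mathbb EK\le C/(N\sigma^L)$. With $\hat K=\min\{K,\sigma^L\}$, we obtain a constant $C_1\ge1$ such that

$$
\beta_t^{\otimes N}\big(N\hat K\ge C_1(\sigma^{-L}+x)\big)\le e^{-x}\qquad(x>0).
$$

Indeed, this is Talagrand's inequality for $x\le N\sigma^L$, and the event is empty for larger $x$.

Put $\gamma=1/(2C_1)$. Integrating this tail bound and using (19) gives, along the actual dynamics,

$$
\mathbb E\,e^{N(\gamma\hat K(t)-H(t))}\le2e^{\sigma^{-L}}.
$$

Let $t_j=j\sigma^{L+5}$. Since $N\sigma^{L+3}\ge\sigma^{-L-2}$, Markov's inequality and a union bound show that, with probability at least $1-e^{-1/\sigma}$,

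$$
\gamma\hat K(t_j)\le H(t_j)+\sigma^{L+3}\qquad\text{for all } t_j\le T. \tag{21}
$$

**Closing the estimate.** Suppose $K\le\sigma^L$. On each ball $V$ of radius $\sigma$ we have $p\ge c\sigma^{-L}\mu(V)$ and $\int_Vp^2\le C\sigma^L$. Hence $\mu(V)\le C\sigma^L$, and $|\nabla^j\phi_\sigma|*\mu\le C_j\sigma^{-j}$ for every $j$. Interpolation on these balls, as in Lemma 5, gives

$$
\|p-\bar p\|_\infty\le C(K\sigma^{-L})^{1/3}. \tag{22}
$$

Work on the event (21). Since $H(0)=0$, we have $K(0)\le C\sigma^{L+3}$. Let $T^*\le T$ be maximal such that $K\le\sigma^{L+1}$ on $[0,T^*]$.

On this interval, (22) gives $c\le p\le C$. Therefore $|v_i|\le C/\sigma$, $|\partial_tp|\le C/\sigma^2$ and $|K'|\le C/\sigma^2$. Lemma 7 gives $H'\le CK+C\sigma^{L+3}$. For $t\le T^*$, let $t_j$ be the last grid point not exceeding $t$. Then

$$
\gamma K(t)\le\gamma K(t_j)+C\sigma^{L+3}\le H(t_j)+C\sigma^{L+3}\le C\int_0^tK+C\sigma^{L+3}.
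$$

Gronwall's inequality gives $K\le C\sigma^{L+3}<\sigma^{L+1}$ on $[0,T^*]$, so $T^*=T$. By (22), $\|p-\bar p\|_\infty\le C\sigma$ throughout $[0,T]$. Since $\bar p=\rho+O(\sigma^2)$, the theorem follows. ∎
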